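# LAST-ITERATE RATES OF THE PARALLEL METHOD WITH RANDOM WEIGHTS, WITH AND WITHOUT VISCOSITY, FOR MIXED EQUILIBRIUM PROBLEMS AND STRICT PSEUDO-CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel method for a mixed equilibrium problem and $N$ strict pseudo-contractions with a common solution in a Hilbert space. The weight vectors are independent and identically distributed, and the relaxation and resolvent parameters are constant. We bound the mean squared individual residuals of the last iterate, uniformly in $N$ and in the dimension. Without viscosity and for $N\ge2$, the worst-case order is exactly $n^{-1/2}$. It improves to $O(\log^2 n/n)$ when the data derive from convex potentials, and to the optimal $O(1/n)$ when they are also affine. A logarithm is necessary in the nonlinear potential case: random projections onto $n^2$ convex sets can have error at least $c\log n/n$. A suitable viscosity term gives $O(1/n)$ for all data. Applications include the optimal last-iterate order of the randomized Kaczmarz method, and an $O(\log^3n/n)$ bound for stochastic gradient descent on $1$-smooth convex functions with a common minimizer, for every constant step in $(0,2)$.

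*AMS Mathematics Subject Classification:* 47H09, 47J25, 90C15, 90C25.

*Key words and phrases:* strict pseudo-contraction, mixed equilibrium problem, parallel method, viscosity method, last iterate, random projections.

## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subseteq H$ be nonempty, closed and convex. For $0\le k<1$, a mapping $T:H\to H$ is a *$k$-strict pseudo-contraction* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\qquad x,y\in H.\tag{1}$$

Its fixed point set is written $F(T)$. Given $F:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R\cup\{+\infty\}$, the *mixed equilibrium problem* asks for $x\in C$ with $F(x,y)+\varphi(y)\ge\varphi(x)$ for all $y\in C$. Its solution set is $MEP(F,\varphi)$. For $k$-strict pseudo-contractions $T_1,\dots,T_N$, we seek a point of

$$\Theta=MEP(F,\varphi)\cap\bigcap_{i=1}^NF(T_i),$$

which is always assumed nonempty.

In 2007, Takahashi and Takahashi [17] applied the viscosity method to equilibrium problems, and Acedo and Xu [1] studied the parallel method with variable weights for strict pseudo-contractions. Peng, Liou and Yao [13] combined the two methods. Jitpeera, Inchan and Kumam [11] then added a strongly positive operator $A$, following Marino and Xu [12]. With constant parameters $r>0$ and $\gamma\in(k,1)$, and without an outer averaging step, their scheme reads

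$$\begin{aligned}&F(u_n,y)+\varphi(y)-\varphi(u_n)+\tfrac1r\langle y-u_n,u_n-x_n\rangle\ge0,\quad y\in C,\\&y_n=\gamma u_n+(1-\gamma)\sum_{i=1}^N\eta_i^{(n)}T_iu_n,\\&x_{n+1}=\alpha_nf(x_n)+(I-\alpha_nA)y_n.\end{aligned}\tag{2}$$

Their theorem concerns strong convergence for slowly varying weights. It leaves open how soon the current iterate nearly satisfies the individual constraints, and whether viscosity speeds this up. We measure the violation of the constraints by

$$\rho(x_n)=\|x_n-u_n\|^2+\sigma\sum_{i=1}^N\pi_i\|u_n-T_iu_n\|^2,\qquad\sigma=(1-\gamma)(\gamma-k),\tag{3}$$

where $\pi_i$ is the mean weight of $T_i$.

For one nonexpansive mapping, the unsquared residual is $O(n^{-1/2})$ for Mann's iteration [4] and $O(1/n)$ for the viscosity iteration [15]. Stochastic versions are studied in [5, 10, 18]. These results concern the residual of the *mean* mapping, in which individual residuals can cancel.

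Individual residuals have been studied for gradient mappings. For random projections onto affine subspaces, Evron et al. [7] bounded the mean squared error of the last iterate by $O(n^{-1/4})$. Attia et al. [2] treated $1$-smooth convex functions with a common minimizer. For the step $\lambda\in(0,2)$ they obtained the order $n^{-1+\lambda/2}$ up to logarithms, and $O(n^{-1/2})$ for the step $\lambda=1$, which includes projections. Dereziński and Dong [6] improved this to $O(n^{-3/4})$ for quadratic functions. These are the best bounds known to us in those settings.

Motivated by these works, we analyze (2) when the vectors $\eta^{(n)}$ are independent and identically distributed (i.i.d.). This covers constant weights, one randomly chosen mapping per step, and random blocks. Call the data *potential* if $F\equiv0$ and each $I-T_i$ is the gradient of a convex function. We obtain the following worst-case orders of $\mathbb E\rho(x_n)$, where $N$ and the dimension are unrestricted.

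| Data | Viscosity | Order | Theorem |
|---|---|---|---|
| potential | none | between $\log n/n$ and $\log^2n/n$ | 1, 5 |
| potential and affine | none | $1/n$ | 2 |
| general | none | $1/\sqrt n$ | 3 |
| general | suitable $\alpha_n\asymp1/n$ | $1/n$ | 4 |

In particular, the exponent for potential data is $1$ for every admissible step.

The upper bounds compare a run of the method with another run into which $L$ extra steps have been inserted. Driving two runs by the same samples is familiar from stability analysis [8]. The gain for potential data comes from letting $L$ range over all scales.

## 2. Preliminary

We assume that $\varphi$ is proper, lower semicontinuous and convex, and that the following conditions hold.

**(A)** $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$ on $C$. Moreover, $F$ is weakly upper semicontinuous in its first variable, and convex and lower semicontinuous in its second.

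**(B)** For each $x\in H$ and $r>0$ there is $y_x\in C$ such that $F(z,y_x)+\varphi(y_x)+\frac1r\langle y_x-z,z-x\rangle<\varphi(z)$ for all $z\in C$ outside a bounded set.

**Lemma 1.** [14] *Under these assumptions, the first line of (2) has a unique solution $u_n=Jx_n$ in $C$. The mapping $J$ satisfies $F(J)=MEP(F,\varphi)$ and*
$$\|Jx-Jy\|^2+\|(I-J)x-(I-J)y\|^2\le\|x-y\|^2.$$

Let $\eta,\eta^{(1)},\eta^{(2)},\dots$ be i.i.d. probability vectors with $\pi_i=\mathbb E\eta_i>0$. The starting point $x_1$ is deterministic. Put

$$V_i=\gamma I+(1-\gamma)T_i,\qquad Q=\sum_i\eta_iV_iJ,\qquad\kappa=\frac{1-k}{\gamma-k}>1.$$

Let $Q_n$ be the copy of $Q$ with weights $\eta^{(n)}$, so that $y_n=Q_nx_n$. Define $D:H\to H^{N+1}$ by

$$Dx=\Big(x-Jx,\ \big(\sqrt{\sigma\pi_i}\,(I-T_i)Jx\big)_{i\le N}\Big).$$

Thus $\rho(x)=\|Dx\|^2$. Finally, set

$$p=P_\Theta x_1,\quad R=\|x_1-p\|,\quad e_n=(\mathbb E\rho(x_n))^{1/2},\quad q(x)=\|x-p\|^2-\mathbb E\|Qx-p\|^2.$$

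**Lemma 2.** *Every realization of $Q$ is nonexpansive, and for $x,y\in H$,*

$$\mathbb E\|Qx-Qy\|^2+\|Dx-Dy\|^2\le\|x-y\|^2,\tag{4}$$

$$\mathbb E\|x-Qx\|^2\le\kappa\rho(x).\tag{5}$$

*In particular, $\rho\le q$.*

*Proof.* Expanding the square and using (1) gives
$$\|V_iu-V_iv\|^2\le\|u-v\|^2-\sigma\|(I-T_i)u-(I-T_i)v\|^2.$$
Convexity of $\|\cdot\|^2$ and Lemma 1 now give nonexpansiveness and (4). By the Cauchy–Schwarz inequality,
$$\|x-V_iJx\|^2\le\Big(1+\frac{(1-\gamma)^2}\sigma\Big)\big(\|x-Jx\|^2+\sigma\|Jx-T_iJx\|^2\big).$$
The first factor equals $\kappa$, so averaging proves (5). Taking $y=p$ in (4) gives $\rho\le q$. ∎

**Lemma 3.** *If $\alpha_n\equiv0$, then*

$$\sum_{j\ge1}e_j^2\le\sum_{j\ge1}\mathbb Eq(x_j)\le R^2,\tag{6}$$

*and for all $m,L\ge1$,*

$$\sum_{j\ge m}(e_{j+L}-e_j)^2\le\mathbb E\|x_{m+L}-x_m\|^2.\tag{7}$$

*Proof.* The second sum in (6) telescopes. For (7), put $X_m=x_m$ and $Y_m=x_{m+L}$. Apply to both points the same new sequence of independent copies of $Q$, obtaining $X_j,Y_j$ for $j>m$. Then $X_j$ has the law of $x_j$, and $Y_j$ has the law of $x_{j+L}$. The triangle inequality in $L^2$ and (4) give
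$$(e_{j+L}-e_j)^2\le\mathbb E\|DY_j-DX_j\|^2\le\mathbb E\|Y_j-X_j\|^2-\mathbb E\|Y_{j+1}-X_{j+1}\|^2.$$
Sum over $j\ge m$. ∎

Suppose now that the data are potential. Then $J$ is a proximal mapping, so $I-J=\nabla g_0$ for a convex function $g_0$. By (1), the mapping $\frac{1-k}2(I-T_i)=\nabla g_i$ is firmly nonexpansive. Hence $g_0,\dots,g_N$ are convex with $1$-Lipschitz gradients. We normalize them by $g_i(p)=\min g_i=0$, and put $G=\sum_{i\ge1}\pi_ig_i$. Note that

$$V_i=I-\lambda\nabla g_i,\qquad\lambda=\frac{2(1-\gamma)}{1-k}\in(0,2),\qquad\kappa=\frac2{2-\lambda}.$$

Each of these functions $g$ satisfies the standard inequalities [3, Chapter 18]

$$\tfrac12\|\nabla g(x)-\nabla g(y)\|^2\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\tfrac12\|x-y\|^2.\tag{8}$$

In particular, $\|\nabla g\|^2\le2g$.

**Lemma 4.** *For potential data and all $x,y\in H$,*

$$q(y)\ge2g_0(y)+\frac{2\lambda}\kappa G(Jy),\tag{9}$$

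$$\mathbb E\|Qx-y\|^2\le\|x-y\|^2+2\kappa^2q(y).\tag{10}$$

*Proof.* Let $g$ be one of the $g_i$, and let $a=\nabla g(x)$, $b=\nabla g(y)$ and $0<t<2$. By (8),
$$\|x-ta-y\|^2-\|x-y\|^2\le2t(g(y)-g(x))-t\|a-b\|^2+t^2\|a\|^2.$$
Recall that $\|a\|^2\le2g(x)$ and $\|b\|^2\le2g(y)$. For $y=p$, the right side is at most $-2t\min\{1,2-t\}g(x)$. For general $y$, it is at most
$$2tg(y)-t(2-t)\|a\|^2+2t\langle a,b\rangle-t\|b\|^2\le2t\max\Big\{1,\frac1{2-t}\Big\}g(y).$$

Apply these bounds to $J$ with $t=1$ and to $V_i$ with $t=\lambda$. The first bound gives (9), and the second gives
$$\mathbb E\|Qx-y\|^2\le\|x-y\|^2+2g_0(y)+2\lambda\kappa G(y).$$
By (8), $G(y)\le2G(Jy)+\|y-Jy\|^2\le2G(Jy)+2g_0(y)$. Since $1+2\lambda\kappa=4\kappa-3\le2\kappa^2$, inequality (10) follows from (9). ∎

## 3. Convergence rate theorems

In this section we prove the upper bounds, beginning with potential data. The assumptions of Section 2 remain in force.

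**Theorem 1.** *Let the data be potential, and let $\{x_n\}$ be generated by (2) with i.i.d. weights and $\alpha_n\equiv0$. Then*
$$\mathbb E\rho(x_n)\le\frac{\kappa^2R^2\log_2^2(4n)}n,\qquad n\ge1.$$

*Proof.* By (6), there is $m\le n$ with $\mathbb Eq(x_m)\le R^2/n$. Condition on $x_m$ and apply (10) repeatedly with $y=x_m$. This gives $\mathbb E\|x_{m+L}-x_m\|^2\le2\kappa^2LR^2/n$. Hence, by (7),
$$\sum_{j\ge n}(e_{j+L}-e_j)^2\le\frac{2\kappa^2LR^2}n,\qquad L\ge1.$$
Put $b_L=L^{-1}\sum_{j=n}^{n+L-1}e_j$. The Cauchy–Schwarz inequality gives
$$b_L-b_{2L}=\frac1{2L}\sum_{j=n}^{n+L-1}(e_j-e_{j+L})\le\frac{\kappa R}{\sqrt{2n}}.$$
Also $b_L\le R/\sqrt L$ by (6). With $l=\lceil\log_2n\rceil$, we conclude that
$$e_n=b_1\le b_{2^l}+\frac{l\kappa R}{\sqrt{2n}}\le\frac{\kappa R(2+\log_2n)}{\sqrt n}.\qquad∎$$

**Corollary 1.** *Let $g_1,\dots,g_N$ be convex functions on $H$ with $1$-Lipschitz gradients and a common minimizer within distance $R$ of $x_1$. For i.i.d. weights and $0<\lambda<2$, let*
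$$x_{n+1}=x_n-\lambda\sum_i\eta_i^{(n)}\nabla g_i(x_n).$$
*Then $G=\sum_i\pi_ig_i$ satisfies*
$$\mathbb EG(x_n)-\min G\le\frac{8R^2\log_2^3(4n)}{\lambda(2-\lambda)^3\,n}.$$

*Proof.* This is (2) with $J=I$, $T_i=I-2\nabla g_i$, $k=0$ and $\gamma=1-\lambda/2$. Normalize $\min g_i=0$. We combine Theorem 1 with the suffix averaging argument of Shamir and Zhang [16].

Write $G_j=\mathbb EG(x_j)$ and $m_0=\lceil n/2\rceil$. By (5) and Theorem 1, for $m_0\le j\le n$,
$$\mathbb E\|x_{j+1}-x_j\|^2\le2\lambda\omega,\qquad\omega:=\frac{\kappa^3R^2\log_2^2(4n)}{\lambda n}.$$
For $m_0\le m\le j\le n$, convexity of $G$ then gives
$$\mathbb E\|x_{j+1}-x_m\|^2\le\mathbb E\|x_j-x_m\|^2+2\lambda(G_m-G_j+\omega).$$
Summing over $j$ shows that the mean $S_m$ of $G_m,\dots,G_n$ is at most $G_m+\omega$. For $m<n$ we have $(n-m)S_{m+1}=(n-m+1)S_m-G_m$, so $S_{m+1}\le S_m+\omega/(n-m)$.

By (6) and (9), $S_{m_0}\le\kappa R^2/(\lambda n)\le\omega$. Therefore $G_n=S_n\le\omega(2+\log n)\le\omega\log_2(4n)$. ∎

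For affine data the logarithms can be removed. The idea is to regard the inserted steps as additional noise in another iteration of the same kind.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $J,T_1,\dots,T_N$ are affine. Then*
$$\mathbb E\rho(x_n)\le\mathbb Eq(x_n)\le\frac{512\,\kappa^2R^2}n,\qquad n\ge1.$$

*Proof.* Translate $p$ to $0$, so that $Q$ is linear. For $K\ge1$, let $\mathcal Q(K)$ be the class of bounded random variables $Q$, with values in a finite-dimensional space of bounded linear operators on $H$, such that

$$2\langle x-\mathbb EQx,y\rangle\le q(x)+Kq(y),\qquad x,y\in H,\tag{11}$$

where $q(x)=\|x\|^2-\mathbb E\|Qx\|^2$. Taking $x=0$ shows that the quadratic form $q$ is nonnegative. Inequality (11) is equivalent to
$$\mathbb E\|Qx-y\|^2\le\|x-y\|^2+Kq(y).$$
Thus our operator belongs to $\mathcal Q(2\kappa^2)$, by (10).

Let $w_n$ be the supremum of $n\,\mathbb Eq(x_n)/K$ over all $K\ge1$, $Q\in\mathcal Q(K)$ and unit vectors $x_1$, where $x_n=Q_{n-1}\cdots Q_1x_1$ for independent copies $Q_j$ of $Q$. Since $\sum_j\mathbb Eq(x_j)\le1$, we have $w_n\le n$. We claim that

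$$w_n\le16\sqrt{w_{n+1}}.\tag{12}$$

Fix $K$, $Q$, $x_1$ and $L\ge1$, and put $s_j=(\mathbb Eq(x_j))^{1/2}$. Let $\Pi$ be a product of $L$ independent copies of $Q$. Iterating the equivalent form of (11) gives $\mathbb E\|\Pi x-x\|^2\le LKq(x)$. Define
$$Q'=Q+\frac{\epsilon}{\sqrt{2LK}}(\Pi-I),$$
where $\epsilon$ is a uniform random sign and $Q,\Pi,\epsilon$ are independent. Then $\mathbb EQ'=\mathbb EQ$, and the form $q'$ of $Q'$ satisfies $q'\ge q/2$. Applying (11) to $x/\sqrt2$ and $\sqrt2y$ shows that $Q'\in\mathcal Q(4K)$. Hence $x'_{n+1}=Q'_n\cdots Q'_1x_1$ satisfies
$$\mathbb Eq(x'_{n+1})\le2\,\mathbb Eq'(x'_{n+1})\le\frac{8Kw_{n+1}}n.$$

Expand the product defining $x'_{n+1}$. Terms containing different sets of signs are orthogonal for the form $\mathbb Eq$. Keeping only the terms with exactly one sign, we get
$$\mathbb Eq(x'_{n+1})\ge\frac1{2LK}\sum_{m=1}^n\mathbb Eq\big(Q_n\cdots Q_{m+1}(\Pi_m-I)Q_{m-1}\cdots Q_1x_1\big).$$
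Each argument of $q$ on the right is the difference of two vectors distributed as $x_{n+L}$ and $x_n$. Each summand is therefore at least $(s_{n+L}-s_n)^2$. It follows that
$$|s_{n+L}-s_n|\le\frac{4K\sqrt{Lw_{n+1}}}n.$$

For every real $t>0$, there is an integer $L\in[0,t]$ with $s_{n+L}^2\le1/t$. Thus $s_n\le t^{-1/2}+4K\sqrt{tw_{n+1}}/n$. Minimizing over $t$ proves (12).

Iterating (12) gives $w_n/256\le((n+j)/256)^{2^{-j}}$ for every $j$. Letting $j\to\infty$, we obtain $w_n\le256$. ∎

**Corollary 2.** *Let $C_1,\dots,C_N$ be closed convex sets with a common point within distance $R$ of $x_1$. For i.i.d. weights, let $x_{n+1}=\sum_i\eta_i^{(n)}P_{C_i}x_n$. Then*
$$\mathbb E\sum_i\pi_i\operatorname{dist}^2(x_n,C_i)\le\frac{4R^2\log_2^2(4n)}n.$$
*If the sets are affine, as in the randomized Kaczmarz method, the left side is at most $2048R^2/n$. This order is optimal among bounds that do not depend on the law of the weights.*

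*Proof.* Apply Theorems 1 and 2 with $J=I$, $T_i=2P_{C_i}-I$, $k=0$ and $\gamma=1/2$. For optimality, let $H=\mathbb R$, $x_1=1$ and $n\ge2$. At each step, project onto $\{0\}$ with probability $1/n$ and onto $\mathbb R$ otherwise. The left side equals $n^{-1}(1-1/n)^{n-1}\ge1/(3n)$. ∎

Without potentials the exponent changes, even for linear mappings and constant weights.

**Theorem 3.** *Let $\{x_n\}$ be generated by (2) with general data, i.i.d. weights and $\alpha_n\equiv0$. Then*
$$\mathbb E\rho(x_n)\le\frac{3\sqrt\kappa\,R^2}{\sqrt n},\qquad n\ge1.$$
*Conversely, for all $N\ge2$, $n\ge1$ and $\gamma\in(k,1)$, there are linear nonexpansive mappings $T_i$ on $\mathbb R^{n+1}$ and a point $x_1$, with $J=I$ and $R=1$, such that every realization of the weights gives*
$$\rho(x_n)\ge\frac{3\sigma\pi_1(1-\pi_1)}{4\sqrt n}.$$

*Proof.* Choose $m\le n$ with $e_m^2\le R^2/n$. By (5) and (7), $\sum_{j\ge m}(e_{j+1}-e_j)^2\le\kappa e_m^2$. Together with (6), this yields
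$$e_n^2=e_m^2+\sum_{j=m}^{n-1}(e_{j+1}-e_j)(e_{j+1}+e_j)\le e_m^2+2\sqrt\kappa\,e_mR,$$
which proves the upper bound.

For the converse, define
$$T_\pm(z_1,\dots,z_{n+1})=(0,z_1,\dots,z_{n-1},\pm z_n).$$
Let $T_1=T_+$ and $T_i=T_-$ for $i\ge2$. Then $\Theta=\{0\}$. The last coordinate of the residuals shows that

$$\rho(z)\ge\sigma\big[\pi_1(z_{n+1}-z_n)^2+(1-\pi_1)(z_{n+1}+z_n)^2\big]\ge4\sigma\pi_1(1-\pi_1)z_n^2.\tag{13}$$

The first $n$ coordinates evolve by $z_l\mapsto\gamma z_l+(1-\gamma)z_{l-1}$, with $z_0=0$, whatever the weights are.

Let $X$ be binomial with parameters $n-1$ and $1-\gamma$. Let $W$ be the set of integers $j\in[0,n-1]$ with $|j-\mathbb EX|\le\sqrt n$. Then $|W|\le3\sqrt n$, and $\mathbb P(X\in W)\ge3/4$ by Chebyshev's inequality. Give $x_1$ the value $|W|^{-1/2}$ in the coordinates $n-j$, $j\in W$, and the value $0$ elsewhere. The $n$-th coordinate of $x_n$ is $|W|^{-1/2}\mathbb P(X\in W)$. Its square is at least $3/(16\sqrt n)$, and (13) completes the proof. ∎

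Viscosity removes this loss. The next proof adapts the recursion of Sabach and Shtern [15] to random weights.

**Theorem 4.** *Let $A$ be bounded and self-adjoint with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and let $f:H\to H$ be $\theta$-Lipschitz, where $\tau=\bar\gamma-\theta>0$. Let $z\in\Theta$ be the unique solution of*
$$\langle Az-f(z),x-z\rangle\ge0,\qquad x\in\Theta.$$
*Put $n_0=2\|A\|/\tau$ and $R_1=\max\{\|x_1-z\|,\|f(z)-Az\|/\tau\}$. Let $\{x_n\}$ be generated by (2) with general data, i.i.d. weights and $\alpha_n=2/(\tau(n+n_0))$. Then*
$$\mathbb E\rho(x_n)\le\frac{10n_0R_1^2}{n+n_0}\qquad\text{and}\qquad\mathbb E\|x_n-z\|^2\to0.$$

*Proof.* Since $\alpha_n\|A\|\le1$, every realization of $\alpha_nf+(I-\alpha_nA)Q$ is $(1-\tau\alpha_n)$-Lipschitz. It maps the ball $B(z,R_1)$ into itself. On that ball, $\|f(x)-AQx\|\le2\|A\|R_1$.

Take one more independent copy $Q_0$ of $Q$. Define $x'_0=x_1$ and
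$$x'_{n+1}=\alpha_{n+1}f(x'_n)+(I-\alpha_{n+1}A)Q_nx'_n,\qquad n\ge0.$$
Then $x'_n$ has the law of $x_{n+1}$. The distances $d_n=\|x'_n-x_n\|$ satisfy $d_1\le2R_1$ and
$$d_{n+1}\le\frac{n+n_0-1}{n+n_0+1}\,d_n+\frac{2n_0R_1}{(n+n_0)(n+n_0+1)}.$$
By induction, $d_n\le2(n_0+1)R_1/(n+n_0)$. Also $\|x_{n+1}-y_n\|\le2n_0R_1/(n+n_0)$. Using (4), we obtain
$$\begin{aligned}\mathbb E\rho(x_n)&\le\mathbb E\big(\|x_n-z\|^2-\|x'_n-z\|^2\big)+\mathbb E\big(\|x_{n+1}-z\|^2-\|y_n-z\|^2\big)\\&\le\frac{(8n_0+4)R_1^2}{n+n_0}.\end{aligned}$$
Since $n_0\ge2$, the first assertion follows.

By the demiclosedness principle [3] for $J$ and the $V_i$, a bounded sequence along which $\rho\to0$ has all its weak cluster points in $\Theta$. Hence for each $\varepsilon>0$ there is $c_\varepsilon$ such that
$$\langle f(z)-Az,x-z\rangle\le\varepsilon+c_\varepsilon\rho(x),\qquad x\in B(z,R_1).$$
Thus $\limsup_n\mathbb E\langle f(z)-Az,x_n-z\rangle\le0$. Finally,
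$$\|x_{n+1}-z\|^2\le(1-\tau\alpha_n)\|x_n-z\|^2+2\alpha_n\langle f(z)-Az,x_{n+1}-z\rangle.$$
Taking expectations and using $\sum\alpha_n=\infty$ proves the second assertion. ∎

The order $1/n$ in Theorem 4 cannot be improved when $N\ge2$. Take the mappings of Theorem 3, with $A=I$ and $f\equiv x_1=n^{-1/2}(1,\dots,1,0)$. By induction, coordinates $j,\dots,n$ of $x_j$ equal $n^{-1/2}$, for any choice of the $\alpha_j$. Then (13) gives $\rho(x_n)\ge4\sigma\pi_1(1-\pi_1)/n$.

## 4. A logarithmic lower bound

In this section we show that Theorem 2 does not extend to nonlinear potential data. A logarithmic loss for the last iterate is known for nonsmooth objectives [9]. Here it occurs for smooth functions with a common minimizer.

**Theorem 5.** *There is $c>0$ with the following property. For every sufficiently large $n$, there are $N=n^2$ convex polytopes $C_1,\dots,C_N$ in a Euclidean space, all containing $0$, and a point $x_1$ with $\|x_1\|\le1$, such that independent uniformly chosen projections give*
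$$\mathbb E\,\frac1N\sum_{i=1}^N\operatorname{dist}^2(x_n,C_i)\ge\frac{c\log n}n.$$

We will prescribe the orbit for each sequence of distinct indices and take the sets to be convex hulls. Lemma 5 solves a continuous version of the resulting projection inequalities. Its variable $t$ is the time remaining, so $t$ decreases along the orbit.

In this section, $c$ and $C$ denote positive absolute constants. Fix smooth functions $p_1,p_2$ with compact support in $(0,1)$ and $\int p_1p_2'=1/2$. Fix $b\ge10$ with $|p_1''|+|p_2''|\le b$.

**Lemma 5.** *For every large integer $M$, there are a curve $y$ in $\mathbb R\times\mathbb C^M$ and a family of at most $2M$ pairs $(h,\zeta)$ of functions, with $h$ real, $\zeta$ complex and $|\zeta|\le h$, having the following properties.*

*(i) All these functions are smooth on $[1/M,1/2]$, with derivatives of orders $0$ to $3$ bounded by $M^C$. Moreover, $h\ge M^{-C}$ and $\|y\|\le C$.*

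*(ii) For $s,t\in[1/M,1/4]$, the kernel*
$$\mathcal K(t,s)=\langle y'(t),y(s)-y(t)\rangle+\sum_{(h,\zeta)}\Big[\operatorname{Im}\big(\overline{\zeta(t)}\zeta(s)\big)-b^2h(t)\big(h(s)-h(t)\big)\Big]$$
*satisfies $\mathcal K(t,s)\le-(s-t)^2/\log M$. Here $\mathbb C^M$ carries its real inner product.*

*(iii) On $[1/M,1/4]$ we have $\langle y',y\rangle\ge3+2b^2\sum h^2$. Also, $\sum h(1/M)^2\ge\log M$.*

*Proof.* Put $\varepsilon=(\log M)^{-1/2}$ and $u=\log(s/t)$, so that $\varepsilon^2|u|\le1$. Choose a smooth nonincreasing function $\beta$ on $(0,\infty)$ with
$$\log_+(1/v)\le\beta(v)\le\log_+(2/v),\qquad|\beta'(v)|\le1/v,$$
by mollifying $\log_+(\sqrt2/v)$ in the variable $\log v$. Set
$$\psi(v)=\int_0^v\beta,\qquad\phi(t)=\int_{1/M}^t\sum_{j=1}^M\beta(jv)^2\,dv.$$
Then $\psi$ is concave and $0\le\psi\le2$. Comparing sums with integrals gives $0\le\phi'(t)\le4/t$ and $|\phi''(t)|\le4/t^2$.

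*Step 1: the curve.* Let $\Lambda,\Lambda'$ be constants to be chosen in Step 3. The constants in Steps 1 and 2 do not depend on them. Define
$$a_j(t)=\frac\varepsilon j\big(\Lambda+\psi(jt)\big),\qquad y(t)=\Big(\Lambda'+t,\ \big(a_j(t)e^{\mathrm ijt}\big)_{j\le M}\Big).$$
For each $j\le M$, take the pair
$$h=\varepsilon(\Lambda+2)/\sqrt j,\qquad\zeta=\sqrt j\,a_j(t)e^{-\mathrm ijt}.$$
It cancels the term $ja_j(t)a_j(s)\sin j(s-t)$ in $\langle y'(t),y(s)-y(t)\rangle$. Take also the pair $h=6$, $\zeta=1-\mathrm i(t+\varepsilon^2\phi(t))$. It contributes $t-s+\varepsilon^2(\phi(t)-\phi(s))$.

The total contribution of $y$ and these pairs to $\mathcal K$ is
$$\sum_ja_j'(t)\big(a_j(s)\cos j(s-t)-a_j(t)\big)+\varepsilon^2(\phi(t)-\phi(s))\le\varepsilon^2(U-\Lambda S),$$
where
$$U=\sum_j\frac{\beta(jt)}j\big(\psi(js)-\psi(jt)\big)+\phi(t)-\phi(s),\qquad S=\sum_j\frac{\beta(jt)}j\big(1-\cos j(s-t)\big)\ge0.$$
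We claim that

$$U\le Cu^2\ \text{ and }\ S\ge cu^2\quad(u\ge-1),\qquad U\le4|u|\quad(u<-1).\tag{14}$$

For $|u|\le1$, concavity of $\psi$ gives $U\le\phi'(t)(s-t)+\phi(t)-\phi(s)\le Cu^2$. For $u<-1$, the sum in $U$ is nonpositive and $\phi(t)-\phi(s)\le4|u|$. For $u>1$, we have $U\le\sum_jj^{-1}\beta(jt)\psi(js)$. The terms with $1/s\le j<2/t$ total at most $2(u+1)(u+2)$. Since $\psi(v)\le v(1+\log(2/v))$ for $v\le1$, the terms with $j<1/s$ total at most
$$\int_0^1\big(u+\log(2/v)\big)\big(1+\log(2/v)\big)\,dv\le Cu.$$

To bound $S$, let $d=|s-t|>0$. For $0<v\le1$,
$$\sum_{j\le1/v}\frac{1-\cos jd}j\ge c\log\Big(1+\frac{d^2}{v^2}\Big).$$
For $d\le v$, this follows from $1-\cos jd\ge(jd)^2/3$. For $v<d$, the terms with $j\le1/d$ contribute at least $c$. The remaining terms are nonnegative, and their sum is at least $\log(d/v)-C$ by Abel summation. Since $\beta(jt)\ge\int_t^1\mathbf 1_{\{j\le1/v\}}\,dv/v$, we obtain
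$$S\ge c\int_t^1\log\Big(1+\frac{d^2}{v^2}\Big)\frac{dv}v\ge c\log^2\Big(1+\frac dt\Big).$$
This proves (14).

*Step 2: pairs of growing size.* Put
$$\mu(t)=1+\varepsilon\log(1/t),\quad l_0=\lceil\log_2(2/\varepsilon^2)\rceil,\quad\Gamma=b^2\sum_{l=0}^{l_0}4^{-l},\quad\nu=\Gamma\Big/\sum_{l=0}^{l_0}2^{-l}.$$
Then $\nu\ge\Gamma/2\ge50$. For $0\le l\le l_0$, add the pair
$$h=4\cdot2^{-l}\mu,\qquad\zeta=h\exp(\mathrm i\,2^l\nu\log\mu).$$
Write $\xi=\log(\mu(s)/\mu(t))$ and $\Delta(v)=v-\sin v$. These pairs contribute $B=16\mu(t)\mu(s)\chi(\xi)$ to $\mathcal K$, where
$$\chi(\xi)=\sum_l4^{-l}\sin(2^l\nu\xi)-\Gamma(1-e^{-\xi})=\Gamma(\xi-1+e^{-\xi})-\sum_l4^{-l}\Delta(2^l\nu\xi).$$
Since $|\Delta(v)|\le\min\{|v|^3,2|v|\}$, the last sum has modulus at most $C\xi^2$. Both $\xi^2$ and $\xi-1+e^{-\xi}$ are at most $e^\xi-2+e^{-\xi}$. Hence

$$B\le C(\mu(s)-\mu(t))^2=C\varepsilon^2u^2.\tag{15}$$

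Next, $\chi(\xi)\le-\min\{\xi^2,1\}$ for $\xi\ge2^{-l_0}$. To see this, use $\Gamma(\xi-1+e^{-\xi})\le\nu\xi^2$, together with $\Delta\ge0$ on $[0,\infty)$ and $\Delta(v)\ge v/7$ for $v\ge1$.

- If $\xi\le1/\nu$, some $l\le l_0$ has $1\le2^l\nu\xi\le2$. That term gives $\chi(\xi)\le(\nu-\nu^2/14)\xi^2\le-\xi^2$.
- If $1/\nu\le\xi\le1/10$, the term $l=0$ gives $\chi(\xi)\le\nu\xi(\xi-1/7)\le-\xi^2$.
- If $\xi\ge1/10$, then $\chi(\xi)\le4/3-100(1-e^{-1/10})\le-1$.

Suppose that $u<-1$. Then $\xi\ge\varepsilon|u|/\mu(s)\ge\varepsilon^2/2\ge2^{-l_0}$. If $\xi\le1$, then $\mu(t)\mu(s)\xi^2\ge e^{-\xi}\varepsilon^2u^2\ge\varepsilon^2|u|/3$. If $\xi>1$, we use $\mu(t)\mu(s)\ge1\ge\varepsilon^2|u|$. In both cases,

$$B\le-\tfrac{16}3\varepsilon^2|u|\qquad(u<-1).\tag{16}$$

*Step 3: choice of the constants.* For a large absolute constant $\Lambda$, (14)–(16) give
$$\mathcal K(t,s)\le-\varepsilon^2\min\{u^2,1\}\le-\varepsilon^2(s-t)^2.$$
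This is (ii). Moreover,
$$\langle y',y\rangle\ge\Lambda'+\Lambda\varepsilon^2\sum_j\frac{\beta(jt)}j\ge\Lambda'+\tfrac12\Lambda\varepsilon^2\log^2(1/t),$$
whereas
$$\sum h^2\le2(\Lambda+2)^2+36+43\big(1+\varepsilon^2\log^2(1/t)\big).$$
Enlarging $\Lambda$ and then choosing $\Lambda'$ gives the first part of (iii). The second part follows from $\mu(1/M)\ge1/\varepsilon$. Property (i) follows from the formulas, since $2^{l_0}\le4\log M$. ∎

*Proof of Theorem 5.* Take $M=\lfloor n^{c_0}\rfloor$, where $c_0>0$ is a small absolute constant. We write $O_*(a)$ for a quantity of modulus at most $M^Ca$. For small enough $c_0$ and large $n$, each quantity $O_*(n^{-1/2})$ below is at most $n^{-1/4}$.

*Step 1: profiles.* Put $p_0(v)=b(1-v)_+^2$. To each pair $(h,\zeta)$ attach the two profiles
$$z(t,v)=h(t)p_0(v)\pm\big(\operatorname{Re}\zeta(t)\,p_1(v)+\operatorname{Im}\zeta(t)\,p_2(v)\big),\qquad v\ge0.$$
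Each profile is $C^1$ in $v$, vanishes for $v\ge1$, and satisfies $z_{vv}\ge bh(t)$ on $(0,1)$. It is therefore nonnegative and nonincreasing in $v$. The terms mixing $h$ and $\zeta$ cancel between the two signs, so

$$\begin{aligned}\mathcal K(t,s)={}&\langle y'(t),y(s)-y(t)\rangle-\sum_zz(t,0)\big(z(s,0)-z(t,0)\big)\\&-\sum_z\int_0^1z_v(t,v)\big(z(s,v)-z(t,v)\big)\,dv.\end{aligned}\tag{17}$$

*Step 2: discretization.* Put $m=\lceil\sqrt n\rceil$ and $\delta=(1/4-1/M)/n$. For $l\ge1$, define
$$c_z(t,l)=z\big(t+\delta,\tfrac{l-1}m\big)-z\big(t,\tfrac lm\big).$$
For $1\le l\le m$, the lower bound on $z_{vv}$ gives
$$c_z(t,l)-c_z(t,l+1)\ge\frac{bh(t)}{2m^2}-O_*(\delta/m)\ge0.$$
Since $c_z(t,m+1)=0$, the numbers $c_z(t,l)$ are nonnegative and nonincreasing in $l$.

Let $\mathcal K_n$ be obtained from (17) by replacing $y'(t)$ with $(y(t+\delta)-y(t))/\delta$, and the second line with
$$\sum_z\sum_{l=1}^mc_z(t,l)\big(z(s,\tfrac lm)-z(t,\tfrac lm)\big).$$
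The error $\mathcal E=\mathcal K_n-\mathcal K$ vanishes for $s=t$. Writing $z_t$ for the derivative in the first variable, we have
$$\begin{aligned}\partial_s\mathcal E={}&\Big\langle\frac{y(t+\delta)-y(t)}\delta-y'(t),\,y'(s)\Big\rangle+\sum_{z,l}\Big(z\big(t+\delta,\tfrac{l-1}m\big)-z\big(t,\tfrac{l-1}m\big)\Big)z_t\big(s,\tfrac lm\big)\\&-\sum_{z,l}\int_{(l-1)/m}^{l/m}z_v(t,v)\Big(z_t\big(s,\tfrac lm\big)-z_t(s,v)\Big)dv.\end{aligned}$$
By Lemma 5(i), this expression and its $t$-derivative are $O_*(\delta+m\delta+1/m)$. Both are therefore bounded by $\omega=n^{-1/4}$.

Put $\Psi(t)=\int_{1/M}^t(\partial_s\mathcal E)(v,v)\,dv$ and $z_*=(1+2\Psi)^{1/2}$. Then $z_*^2\le2$, $|z_*'|\le2\omega$, and
$$\mathcal E(t,s)\le\Psi(s)-\Psi(t)+\tfrac\omega2(s-t)^2.$$
Moreover,
$$-z_*(t)\big(z_*(s)-z_*(t)\big)=\Psi(t)-\Psi(s)+\tfrac12\big(z_*(s)-z_*(t)\big)^2.$$
For large $n$ we have $\omega/2+2\omega^2\le1/\log M$. Lemma 5(ii) then gives

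$$\mathcal K_n(t,s)-z_*(t)\big(z_*(s)-z_*(t)\big)\le0,\qquad s,t\in[1/M,1/4].\tag{18}$$

*Step 3: the sets.* Let $t_j=1/4-j\delta$. Consider words $w=(w_1,\dots,w_j)$, $0\le j\le n$, of distinct letters from $\{1,\dots,N\}$. Extend each word by $w_l=l$ for $-m\le l\le0$.

Our space is the orthogonal sum of $\mathbb R\times\mathbb C^M$, one block for each profile $z$, and one further block. Each block has an orthonormal basis $\mathbf e_{-m},\dots,\mathbf e_N$. Define
$$X_w=\Big(y(t_j),\ \Big(\sqrt\delta\sum_{l=0}^mz\big(t_j,\tfrac lm\big)\mathbf e_{w_{j-l}}\Big)_z,\ \sqrt\delta\,z_*(t_j)\mathbf e_{w_j}\Big).$$
Let $C_i$ be the convex hull of $0$ and all $X_w$ for which $w$ ends in $i$. We claim that

$$P_{C_i}X_w=X_{wi}\quad\text{whenever }i\notin w\text{ and }w\text{ has length less than }n.\tag{19}$$

Let $wi$ have length $j$, and put $t=t_j$. In block $z$, the vector $\delta^{-1/2}(X_w-X_{wi})$ has coefficient $-z(t,0)$ at $\mathbf e_i$, and $c_z(t,l)$ at $\mathbf e_{w_{j-l}}$ for $1\le l\le m$.

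Let $w'i$ be any word ending in $i$, of length $j'$, and put $s=t_{j'}$. In block $z$ of $\delta^{-1/2}X_{w'i}$, the letters $w_{j-l}$ carry either $0$ or values $z(s,l'/m)$ with distinct $l'\ge1$. Both $c_z(t,\cdot)$ and $z(s,\cdot)$ are nonnegative and nonincreasing. By the rearrangement inequality, their pairing is largest when $l'=l$. Consequently, by (18),
$$\delta^{-1}\langle X_w-X_{wi},X_{w'i}-X_{wi}\rangle\le\mathcal K_n(t,s)-z_*(t)\big(z_*(s)-z_*(t)\big)\le0.$$
For the remaining generator $0$ of $C_i$, drop the nonnegative terms $c_z(t,l)z(t,l/m)$ and use Lemma 5(iii):
$$\delta^{-1}\langle X_w-X_{wi},X_{wi}\rangle\ge\langle y'(t),y(t)\rangle-O_*(\delta)-2b^2\sum h(t)^2-2\ge0.$$
The variational characterization of the projection now gives (19).

*Step 4: conclusion.* Start from $x_1=X_\emptyset$. Then $\|x_1\|^2\le\|y(1/4)\|^2+O_*(m\delta)\le C$. Since $N=n^2$, the first $n$ chosen indices are distinct with probability at least $1/2$. On that event, (19) determines $x_1,\dots,x_{n+1}$, and the coordinates of the last chosen letter give
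$$\|x_{n+1}-x_n\|^2\ge2b^2\delta\sum h(1/M)^2\ge\frac{c\log n}n.$$
Finally, $\mathbb E\|x_{n+1}-x_n\|^2=\mathbb E\,N^{-1}\sum_i\operatorname{dist}^2(x_n,C_i)$. Rescaling by an absolute constant completes the proof. ∎

**Remark**

(1) When there is a common minimizer, Corollary 1 replaces the factor $n^{\lambda/2}$ of [2] by a power of $\log n$. For affine sets, Corollary 2 replaces the exponents $1/4$, $1/2$ and $3/4$ of [7, 2, 6] by the optimal exponent $1$.

(2) Theorems 3 and 4 quantify the benefit of the combination proposed in [11, 13]. For general data and $N\ge2$, viscosity reduces the worst-case number of steps after which $\mathbb E\rho(x_n)\le\varepsilon^2$ is guaranteed from order $\varepsilon^{-4}$ to order $\varepsilon^{-2}$. For constant weights, these two upper bounds also follow from the known estimates in [4, 15]. The proofs above allow random weights that vanish often and do not vary slowly.

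(3) We have not closed the gap between $\log n$ and $\log^2n$ for nonlinear potential data. Theorem 5 uses a number of sets that grows with $n$, so it does not decide whether a logarithm is needed for fixed $N$.
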